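# Joint mode estimation for logistic classifier chains without the ordering of labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic classifier chain estimates the most probable label vector consistently when it is fitted in the correct order. We show that for sparse chains the order is not needed. Suppose that each of $K$ labels has at most $d$ label parents, and that the absolute label–label coefficients at each label sum to $O(\log K)$. For fixed $d$ and $\epsilon$, we give a polynomial-time estimator whose subset accuracy is within $\epsilon$ of the Bayes accuracy. Under a margin condition it is consistent for the joint mode. The ordering and the parent sets are unknown and need not be identifiable, and the distribution of the bounded features is arbitrary. The main tool is a linear programming search that finds a high-probability mode of a Bayesian network from its unnormalized log-probability alone. When the mode has probability bounded away from $1/2$ from above, a second estimator allows arbitrarily strong dependence between labels and runs in time $K^{O(d)}$. This exponent is optimal, up to a constant factor, for statistical query algorithms. For dense chains, no such algorithm can dispense with the ordering in polynomial time.

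**Keywords:** classifier chains · logistic regression · joint mode estimation · label ordering · linear programming relaxation

## 1 Introduction

A multi-label classifier maps a feature vector $x$ to a vector $y\in\{0,1\}^K$ of labels. Its subset accuracy is the probability that all the labels are predicted correctly, and its subset risk is the complementary probability. The best predictor is the joint mode
$$y^*(x)=\arg\max_y P(y\mid x).$$
Classifier chains (Read et al., 2011; Dembczyński et al., 2010) estimate it by ordering the labels and regressing each label on the features and on its predecessors.

The chain rule holds in every order, but the conditional probabilities can be logistic in one order and far from logistic in another. Teisseyre (2016) proved that the logistic chain estimates the mode consistently when the correct ordering is known, $K^4\log K/n\to0$, and margin and regularity conditions hold. For an unknown ordering he proposed forward selection by specification tests, with a heuristic justification. Other remedies include random ensembles (Read et al., 2011) and beam search (Kumar et al., 2013); Read et al. (2021) survey them.

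Finding the structure is a serious obstacle. For general Bayesian networks it is NP-hard (Chickering et al., 2004), even when a small network is promised to exist (Bhattacharyya et al., 2024a). Efficient learners are known for special graphs, such as trees and networks with a known chordal skeleton (Bhattacharyya et al., 2024b).

In multi-label learning, however, the ordering is only a means of finding the mode. We ask whether the mode can be estimated efficiently without it, and obtain the following answers.

* For sparse chains with label interactions of logarithmic size, the Bayes subset accuracy can be approached in polynomial time (Theorem 1). This rests on an inference result valid for all positive binary Bayesian networks of bounded in-degree (Theorem 2).
* If the mode always has probability at least $1/2+\gamma$, the restriction on the interactions can be removed (Theorem 3).
* Even in that favourable case, statistical query algorithms need $K^{\Omega(d)}$ resources, where $d$ is the number of parents (Theorem 4). So sparsity is essential for them.

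The main idea is that a linear programming relaxation depends only on the function $-\log P(y\mid x)$, and not on how that function is split into factors. We can therefore *run* the relaxation on an undirected estimate and *analyse* it in the unknown correct ordering. In that ordering, each failure of the relaxation to determine a further label exhibits an event of substantial probability. These events are disjoint, so failures are few.

Several ingredients are known. When the directed factors are given, a mode of non-negligible probability can be found by pruned tree search (Bodlaender et al., 2002; Dembczyński et al., 2012). Recent inference methods also take the chain as given (Poggi and Read, 2026). Undirected representations can be learned by pseudo-likelihood (Besag, 1975), and with polynomial guarantees (Abbeel et al., 2006; Klivans and Meka, 2017). Our Lemma 2 uses an expansion around a reference labelling, as Abbeel et al. do. Guo and Gu (2011) used undirected dependencies to avoid ordering the labels. These approaches do not guarantee efficient computation of the mode. The relaxation is that of Sherali and Adams (1990), its invariance under reparametrization is classical (Werner, 2007), and fixing variables by trial relaxations is known as probing (Savelsbergh, 1994). To our knowledge, it is new that a hidden ordering makes this search efficient.

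Section 2 describes the model. Section 3 states the main theorem, and Section 4 presents the inference procedure. Section 5 treats strong dependence and the lower bound. Section 6 concludes, and Section 7 contains the proofs.

## 2 Logistic classifier chain (LCC) model

Let $K\ge2$, and let $x\in[-1,1]^p$ have an arbitrary distribution. An intercept is a constant coordinate of $x$. We assume that there are an ordering $\pi^*$ of the labels and sets $T_k$ of labels preceding $k$ such that
$$
P(y_k=1\mid x,\text{ labels preceding }k)=\sigma\Big(a_k'x+\sum_{j\in T_k}b_{kj}y_j\Big),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}
$$
Put $b_{kj}=0$ for $j\notin T_k$. The learner observes independent copies of $(x,y)$. It knows only upper bounds $d\ge1$, $R\ge3$ and $\lambda\ge1$ such that, for all $k$,
$$
|T_k|\le d,\qquad \|a_k\|_1+\|b_k\|_1\le R,\qquad \sum_j\big(|b_{kj}|+|b_{jk}|\big)\le\lambda .
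$$
We call $d$ the *in-degree* and $\lambda$ the *width*. The width does not involve the feature coefficients, and all our upper bounds depend on $R$ only through $\log R$.

Cancellations can hide the ordering from specification tests. Let $y_1,y_2$ be conditionally independent with success probability $\sigma(x)$, where $x$ is a continuous scalar. Let $y_3$ have success probability $\sigma(b(y_1-y_2))$, with $b\ne0$. Then $P(y_3=1\mid x)=1/2$, so a logistic model for $y_3$ as the first label is perfectly specified. Yet the odds of $y_1=1$ given $y_3=1$ are
$$e^x\,\frac{e^x+2\sigma(b)}{1+2\sigma(-b)e^x},$$
which is not log-linear in $x$. The same holds for $y_2$, with $b$ replaced by $-b$. Every ordering that starts with $y_3$ is therefore misspecified. Our results allow such cancellations.

For fixed $x$, the *energy* of the chain is
$$
H(y)=-\log P(y\mid x)=\sum_k\ell_k(y),\qquad \ell_k(y)=-\log P(y_k\mid x,y_{T_k})\ge0. \tag{2}
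$$
It is a multilinear polynomial in $y$ of degree at most $d+1$. For a function $f$ on $\{0,1\}^K$, let
$$\Delta_jf(y)=f(y\text{ with }y_j=0)-f(y\text{ with }y_j=1).$$
Then $P(y_j=1\mid x,y_{-j})=\sigma(\Delta_jH(y))$.

Throughout, maximizing a log-likelihood means coming within $1$ of its maximum. All our likelihoods are concave on explicit convex sets, so this takes polynomial time. Computations use polynomially many bits, and we suppress the resulting negligible rounding errors.

## 3 Consistency of the joint mode estimation without the ordering

The estimator first fits every small logistic model. It then combines their log-losses into one energy by pseudo-likelihood, without requiring the combination to be acyclic.

**Algorithm 1.**

1. *Rules.* A rule $r=(k,T,c)$ consists of a response $k$, a set $T\not\ni k$ of at most $d$ labels, and $c\in\{1,\dots,K\}^T$. There are $M\le K^{2d+1}$ rules. For each rule, use the first $n_1$ observations to fit the logistic model of $y_k$ on $(x,y_T)$ by maximum likelihood, subject to
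$$\|a\|_1\le R,\qquad |b_j|\le\lambda c_j/K\quad(j\in T).$$
Let $\eta_r(x,y)$ be the fitted logit and $\hat b_{rj}$ its label coefficients. Put $\hat\ell_r=\log(1+e^{\eta_r})-y_k\eta_r$. Put $L_{rk}=\sum_{j\in T}|\hat b_{rj}|$, $L_{rj}=|\hat b_{rj}|$ for $j\in T$, and $L_{rj}=0$ otherwise.

2. *Combination.* Let $f_w=\sum_rw_r\hat\ell_r$ and
$$W=\Big\{w\in[0,1]^M:\ \sum_rw_rL_{rj}\le2\lambda\text{ for all }j\Big\}.$$
For each of the next $n_2$ observations draw an independent uniform index $J_i\in\{1,\dots,K\}$. Let $\hat w$ maximize, over $W$,
$$\sum_i\log\sigma\Big((2y^{(i)}_{J_i}-1)\,\Delta_{J_i}f_w(x^{(i)},y^{(i)})\Big).$$

3. *Prediction at $x$.* Put $f=f_{\hat w}(x,\cdot)$. Define a partial labelling $\rho_0$ by setting label $j$ to $1$ if $\Delta_jf(0)>4\lambda+1$, and to $0$ if $\Delta_jf(0)<-4\lambda-1$. Return the output $\hat y(x)$ of Algorithm 2 (Section 4) on $(f,\rho_0,\epsilon/2)$.

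**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/2]$, and assume that:*

1. *the data follow model (1) with bounds $d,R,\lambda$;*
2. *the number of observations is at least $n_0=(Ke^{\lambda})^{Cd}\big(p\log R/(\epsilon\delta)\big)^C$.*

*Then Algorithm 1, with $n_1,n_2$ as in Section 7.1, satisfies*
$$
P(\hat y(x)\mid x)\ \ge\ \max_yP(y\mid x)-\epsilon \tag{3}
$$
*with probability at least $1-\delta$ over the training and an independent new $x$. Training takes time polynomial in $n_0$. One prediction takes time $K^{O(d+1/\epsilon)}\,\mathrm{poly}(n_0)$.*

In particular, the expected subset accuracy is within $\epsilon+\delta$ of the Bayes accuracy. For fixed $d$ and $\lambda=O(\log K)$, this is a polynomial-time approximation scheme.

Logarithmic width permits very strong dependence. For instance, the logit $2(2y_1+2y_2-3)\log K$ computes a conjunction with error probability at most $K^{-2}$. The class thus contains Boolean circuits of any depth, with bounded fan-in and fan-out, whose gates are the labels.

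There is no condition on the Fisher information, on the smallest nonzero coefficient, or on the margin. Adding the margin condition of Teisseyre (2016) gives consistency.

**Corollary 1.** *Fix $d$ and $\epsilon\in(0,1/2]$, and put $c=1/(C(2d+4))$. Let the model depend on $n$, and assume that:*

1. *$K$, $p$, $e^\lambda$ and $\log R$ are at most $n^c$;*
2. *with probability tending to one over $x$, $P(y^*(x)\mid x)>P(y\mid x)+\epsilon$ for all $y\neq y^*(x)$.*

*Then Algorithm 1 with $\delta=n^{-c}$ runs in time polynomial in $n$, and $P[\hat y(x)=y^*(x)]\to1$.*

Indeed, $n\ge n_0$ for large $n$, and under the margin condition (3) forces $\hat y(x)=y^*(x)$. Unlike Teisseyre's theorem, this statement concerns a random new point and sparse chains.

## 4 Inference without the ordering

A *local distribution* $\mu$ is a family of distributions $\mu_T$ on $\{0,1\}^T$, for $|T|\le d+1$, that are consistent under marginalization. It acts linearly on multilinear polynomials of degree at most $d+1$ by
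$$\mu\Big[\prod_{j\in T}y_j\Big]=\mu_T(1,\dots,1).$$
If $g$ depends only on $y_T$, where $|T|\le d+1$, then $\mu[g]$ is the expectation of $g$ under $\mu_T$. Every labelling defines a local distribution through point masses.

We say that $\mu$ *extends* a partial labelling $\rho$ if each label assigned by $\rho$ takes its assigned value with probability one. Put
$$V(\rho)=\min\{\mu[f]:\ \mu\text{ extends }\rho\}.$$
This is a linear program of size $K^{O(d)}$. Write $\rho+(j,v)$ for $\rho$ with the further assignment $y_j=v$.

**Algorithm 2.** *Input:* $f$, $\rho_0$, $\epsilon$.

For each threshold $\tau=V(\rho_0)+i/4$, where $i=0,\dots,\lceil4\log(1/\epsilon)\rceil+1$, call Explore$(\rho_0,\lfloor2/\epsilon\rfloor)$. Return the recorded labelling with the smallest value of $f$, or $0$ if none was recorded. The procedure Explore$(\rho,D)$ is as follows.

1. While there are an unassigned $j$ and a value $v$ with $V(\rho+(j,v))>\tau$, replace $\rho$ by $\rho+(j,1-v)$.
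2. If $\rho$ is complete, record it. Otherwise, if $D>0$, call Explore$(\rho+(j,v),D-1)$ for every unassigned $j$ and both values of $v$.

**Theorem 2.** *Let $Q$ be a strictly positive Bayesian network on $\{0,1\}^K$ of in-degree at most $d$, not necessarily logistic, and put $H=-\log Q$. Let $f$ be a polynomial of degree at most $d+1$. Assume that:*

1. *there are $c\in\mathbb R$ and $\xi\le1/8$ such that $|\mu[f]-\mu[H]-c|\le\xi$ for every $\mu$ extending $\rho_0$;*
2. *a mode $y^\circ$ of $Q$ extends $\rho_0$, and $Q(y^\circ)\ge\epsilon$.*

*Then Algorithm 2 runs in time $K^{O(d+1/\epsilon)}$ and returns $\hat y$ with $Q(\hat y)\ge e^{-2\xi}Q(y^\circ)$.*

The algorithm is given neither the ordering, nor the factors, nor $c$. For $f=H+c$ and empty $\rho_0$, it finds an exact mode.

The existence of an ordering is essential. Take as energy a large multiple of the number of violated clauses in a uniquely satisfiable 3-CNF formula. The mode then has probability close to one, but finding it is NP-hard under randomized reductions (Valiant and Vazirani, 1986).

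## 5 Strong dependence between labels

### 5.1 Chains of arbitrary width

If labels determine one another almost exactly, a single label is almost never seen to change alone. Pseudo-likelihood then carries little information about the energy. We handle this case under the multi-label form of the noise condition of Massart and Nédélec (2006).

The procedure is iterated stacking (Wolpert, 1992). A direct analysis would let errors multiply in every round. To prevent this, we exclude small regions of disagreement from all later comparisons. Rivest and Sloan (1988) used abstention in a related way to learn subconcepts presented in a known order.

**Algorithm 3.** Run Step 1 of Algorithm 1 with $\lambda$ replaced by $R$. Start with the predictor $F^0\equiv0$ and the set $A^0=\emptyset$. For $t=1,\dots,K$, take a fresh batch of $n_2$ observations, with empirical law $\hat P$, and do the following.

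1. For each rule put $h_r(x)=I[\eta_r(x,F^{t-1}(x))>0]$.
2. For each $k$, let $F^t_k$ be the function $h_r$, among rules with response $k$, that minimizes $\hat P[h_r(x)\ne y_k,\ x\notin A^{t-1}]$.
3. For each rule $r$, with response $k$, put $N_r=\{x\notin A^{t-1}:h_r(x)\ne F^t_k(x)\}$. Let $A^t$ be the union of $A^{t-1}$ and all the $N_r$ with $\hat P(N_r)\le\kappa$.

Return $\hat y=F^K$.

**Theorem 3.** *Let $\gamma,\delta\in(0,1/2]$, and assume that:*

1. *the data follow model (1) with bounds $d,R$ and arbitrary width;*
2. *$P(y^*(x)\mid x)\ge1/2+\gamma$ for almost every $x$.*

*Then Algorithm 3, with the parameters of Section 7.3, satisfies $P[\hat y(x)=y^*(x)]\ge1-\delta$. Its sample size and running time are $K^{O(d)}\,\mathrm{poly}(p,\log R,1/\gamma,1/\delta)$.*

### 5.2 The price of an unknown ordering

With a known ordering, $K$ regressions and greedy inference achieve the conclusion of Theorem 3 in polynomial time for every $d$. Without it, the dependence on $d$ is unavoidable for statistical query algorithms (Kearns, 1998). Such an algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error, bounded by the *tolerance*.

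**Theorem 4.** *Fix $d\ge2$ and $0<\nu<\eta<1/2$. For infinitely many $K$ there is a finite family of distributions of the form (1), with in-degree $d$, $p\le K^5$ and $R\le K^d$, such that as $K\to\infty$:*

1. *in every member, $P(y^*(x)\mid x)\ge1-\eta-o(1)$ for almost every $x$, and the Bayes subset risk is at most $\nu$;*
2. *for every algorithm making at most $K^{d/7}$ queries of tolerance $K^{-d/7}$, there are a member and admissible answers for which its output has subset risk at least $\eta-o(1)$, with probability $1-o(1)$.*

The output may be any predictor. For $R\le K^d$, the regressions in Algorithm 3 can be fitted by projected gradient descent with approximate gradients, and its other steps only estimate frequencies. It is then a statistical query algorithm, so the exponent $\Theta(d)$ is tight in this model.

The construction encodes a probabilistic decision list (Kearns and Schapire, 1994) in the ordering. Its use of polynomial features to read a nearly periodic hidden sum follows Diakonikolas and Kane (2022). The correlation argument is that of Feldman et al. (2017).

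## 6 Conclusions

For sparse logistic chains of logarithmic width, or with a dominant mode, the joint mode can be estimated in polynomial time without selecting an ordering. For dense chains this is impossible with statistical queries.

The results are theoretical, and we have not optimized the polynomials. Three questions remain open. We do not know whether the width can be removed from Theorem 1 when the mode has probability below $1/2$. We do not know whether the running time can be made polynomial in $1/\epsilon$. Finally, dense chains of logarithmic width are covered by neither our upper bounds nor our lower bound.

## 7 Proofs

### 7.1 Proof of Theorem 1

We use Theorem 2 and the two lemmas of Section 7.5. Let $\zeta$ be as in Lemma 2. Put
$$\alpha_2=\frac{\delta\zeta}{5K},\qquad \alpha_1=\Big(\frac{\delta\epsilon}{40Kn_2}\Big)^2 .$$
Choose $n_2$ so that the bound of Lemma 1 is at most $\alpha_2$ for $q=M$, $B=R+d\lambda$ and $\beta=\delta/5$. Then choose $n_1$ so that it is at most $\alpha_1$ for $q=p+d$, the same $B$, and $\beta=\delta/(5K)$. These choices can be made with $n_1+n_2\le n_0$.

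*Step 1: the rules contain an accurate chain.* Let $r_k=(k,T_k,c)$, where $c_j=\max(1,\lceil K|b_{kj}|/\lambda\rceil)$. This rule is correctly specified, and its constraint set contains the true parameter. By Lemma 1, with probability at least $1-\delta/5$, all $K$ fitted success probabilities have mean squared error at most $\alpha_1$. Condition on a first sample for which this holds.

Let $Q$ be the chain formed by the fitted rules $r_k$ in the order $\pi^*$, with the true distribution of $x$. Couple $P$ and $Q$ one label at a time. The probability that they first differ at $k$ is at most the mean absolute error of rule $r_k$ under $P$. Hence
$$
\mathrm{TV}(P,Q)=\mathbb E_x\,\mathrm{TV}\big(P(\cdot\mid x),Q(\cdot\mid x)\big)\le K\sqrt{\alpha_1}=\frac{\delta\epsilon}{40n_2}. \tag{4}
$$

Let $w^*$ be the indicator of $\{r_1,\dots,r_K\}$. Then $f_{w^*}=-\log Q(y\mid x)$. We have $|\hat b_{r_kj}|\le|b_{kj}|+\lambda/K$, and every label has fewer than $K$ parents and children in total. So $\sum_kL_{r_kj}\le2\lambda$ for every $j$, which means $w^*\in W$.

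*Step 2: the combination is accurate.* Suppose first that the second sample is drawn from $Q$. Step 2 of the algorithm is then a correctly specified logistic regression. Its response is $y_J$, its covariates are $(\Delta_J\hat\ell_r)_r$, and its true parameter is $w^*$. The covariates do not involve $y_J$ and are bounded by $R+d\lambda$. By Lemma 1, with probability at least $1-\delta/5$,
$$
\mathbb E_x\sum_yQ(y\mid x)\sum_j\big[\sigma(\Delta_jf_{\hat w})-\sigma(\Delta_jf_{w^*})\big]^2\le K\alpha_2=\frac{\delta\zeta}5. \tag{5}
$$
By (4), drawing the second sample from $P$ instead changes the probability of (5) by at most $\delta/5$.

Apply Markov's inequality to (4) and (5). Outside a set of $x$ of probability at most $2\delta/5$, we have
$$\mathrm{TV}\big(P(\cdot\mid x),Q(\cdot\mid x)\big)\le\epsilon/8,$$
and the quantity under $\mathbb E_x$ in (5) is at most $\zeta$. The exceptional probabilities sum to at most $\delta$. Fix a non-exceptional training sample and $x$.

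*Step 3: prediction.* Let $y^\circ$ be a mode of $Q(\cdot\mid x)$. If $Q(y^\circ\mid x)<\epsilon/2$, then $\max_yP(y\mid x)<\epsilon$, and (3) is trivial. Assume otherwise.

Consider a rule with response $k$. We have $\Delta_k\hat\ell_r=\eta_r$, whose oscillation (maximum minus minimum) in $y$ is at most $L_{rk}$. For $j\ne k$ we have $|\Delta_j\hat\ell_r|\le L_{rj}$, because the log-loss is $1$-Lipschitz in the logit. Therefore $\Delta_jf_w$ has oscillation at most $4\lambda$ for every $w\in W$.

Apply Lemma 2 with $f=f_{\hat w}(x,\cdot)$ and $g=f_{w^*}(x,\cdot)$. It verifies the assumptions of Theorem 2, with $\xi=\epsilon/8$ and with $\epsilon/2$ in place of $\epsilon$. Thus
$$Q(\hat y\mid x)\ge e^{-\epsilon/4}Q(y^\circ\mid x)\ge Q(y^\circ\mid x)-\epsilon/4.$$
Passing from $Q$ to $P$ costs at most $2\cdot\epsilon/8$, which proves (3).

Training consists of $M+1$ concave programs. The prediction time follows from Theorem 2. ∎

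### 7.2 Proof of Theorem 2

For each threshold there are at most $(2K)^{2/\epsilon+1}$ calls to Explore. Each call solves $O(K^2)$ linear programs. This gives the running time.

Fix an ordering in which $Q$ factorizes, and write $H=\sum_k\ell_k$ as in (2). Each $\ell_k$ is nonnegative and depends on at most $d+1$ labels. Hence $\mu[\ell_k]\ge0$ for every local distribution $\mu$. The assumptions then give
$$c-\xi\le V(\rho_0)\le f(y^\circ)\le c+\xi+\log(1/\epsilon).$$
So one of the thresholds satisfies $f(y^\circ)\le\tau\le f(y^\circ)+1/4$. We show that $y^\circ$ is recorded for this $\tau$.

If $y^\circ$ extends $\rho$, then $V(\rho+(j,y^\circ_j))\le f(y^\circ)\le\tau$ for every unassigned $j$. Step 1 of Explore therefore makes only assignments that agree with $y^\circ$.

Suppose that Step 1 ends with an incomplete $\rho$ that agrees with $y^\circ$. Let $k$ be the first unassigned label in the fixed ordering, and put
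$$A_k=\{y:\ y_j=y^\circ_j\text{ for all }j\text{ preceding }k,\ \ y_k\ne y_k^\circ\}.$$
Since Step 1 has ended, some $\mu$ extending $\rho+(k,1-y^\circ_k)$ has $\mu[f]\le\tau$. Under this $\mu$, label $k$ and all its predecessors are fixed at the values defining $A_k$. Their terms $\mu[\ell_j]$ sum to $-\log Q(A_k)$, and the remaining terms are nonnegative. Consequently
$$
-\log Q(A_k)\le\mu[H]\le\tau-c+\xi\le H(y^\circ)+2\xi+\tfrac14\le H(y^\circ)+\tfrac12 .
$$
Thus $Q(A_k)\ge e^{-1/2}\epsilon>\epsilon/2$.

Follow the branch $\rho+(k,y^\circ_k)$ and repeat the argument. The labels $k$ met in this way are distinct, so the events $A_k$ are disjoint. There are therefore fewer than $2/\epsilon$ of them. The depth budget suffices, and $y^\circ$ is recorded.

The output $\hat y$ extends $\rho_0$ and satisfies $f(\hat y)\le f(y^\circ)$. Assumption 1, applied to point masses, gives $H(\hat y)\le H(y^\circ)+2\xi$. ∎

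### 7.3 Proof of Theorem 3

Put
$$\alpha=\frac{\gamma\delta}{15KM},\qquad\kappa=\frac{3\alpha}\gamma,\qquad n_2=\Big\lceil\frac{\log(12KM^2/\delta)}{2\alpha^2}\Big\rceil .$$
Define the rules $r_k$ as in Section 7.1, with $R$ in place of $\lambda$. Choose $n_1$ by Lemma 1 so that, with probability at least $1-\delta/3$, each of them has mean squared error at most $\alpha\gamma^2/(2K)$. Assume that this holds.

Let $g(x)$ be obtained by thresholding the fitted rules $r_k$ greedily in the order $\pi^*$. Put $Z=\{x:g(x)\ne y^*(x)\}$. For $x\in Z$, consider the first label $k$ at which $g(x)$ and $y^*(x)$ differ. Given the parent values $y^*_{T_k}$, the fitted probability of $y^*_k$ is at most $1/2$. The true probability is at least $P(y^*(x)\mid x)\ge1/2+\gamma$. These parent values occur with probability at least $1/2$, so the squared error of rule $r_k$ given $x$ is at least $\gamma^2/2$. Summing over $k$ gives $P(Z)\le\alpha$.

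Conditionally on earlier batches, each round involves at most $2M^2$ fixed events. They are the errors of the $h_r$ and their pairwise disagreements, outside $A^{t-1}$. By Hoeffding's inequality, with probability at least $1-\delta/3$, all their frequencies in all rounds are accurate to within $\alpha$. Assume this too.

We claim that $F^t_k=g_k$ outside $A^t$ for each of the first $t$ labels of $\pi^*$. This is vacuous for $t=0$. Let $k$ be among the first $t$ labels. Its parents are among the first $t-1$, so by induction $h_{r_k}=g_k$ outside $A^{t-1}$.

Put $N=N_{r_k}$. Outside $A^{t-1}$, the error probability of $F^t_k$ exceeds that of $h_{r_k}$ by at most $2\alpha$. Hence
$$
2\alpha\ge\mathbb E\Big[I_N(x)\big(2P(y_k=g_k(x)\mid x)-1\big)\Big]\ge2\gamma P(N)-2P(Z).
$$
It follows that $P(N)\le2\alpha/\gamma$ and $\hat P(N)\le\kappa$. So $N\subseteq A^t$, which proves the claim.

At most $KM$ sets are added to form $A^K$, each of probability at most $\kappa+\alpha$. Therefore
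$$P[F^K(x)\ne y^*(x)]\le P(A^K)+P(Z)\le5KM\alpha/\gamma=\delta/3.$$
Adding the two exceptional probabilities gives the error bound. Both $F^t(x)$ and membership in $A^t$ are computed with at most $KM$ evaluations of rules, which gives the running time. ∎

### 7.4 Proof of Theorem 4

*Features.* Fix an integer $m\ge2$ with $2d\,e^{-2m/d^2}\le\nu/2$, and let $N\to\infty$. Let $u$ be a table with $dm$ rows and $N$ columns, with entries in $[-1/2,1/2)$. Split its rows into $d$ groups of size $m$. For a group $g$ and a choice $v\in\{1,\dots,N\}^m$ of one column in each of its rows, put
$$e_{g,v}(u)=I\Big[\Big|\sum_{i\in g}u_{i,v_i}\Big|>m/d\Big].$$
Let $K=1+dN^m$. The feature vector consists of these indicators and all monomials in $u$ of degree at most $4m+1$. Thus $p\le K^5$ for large $N$.

Given $u$ and a bit $z$, define the labels
$$y_0=z,\qquad y_{g,v}=z\,e_{g,v}(u). \tag{6}$$

*Idealized distributions.* The family is indexed by $s\in\{1,\dots,N\}^{dm}$. Let $e_g$ and $y_g$ be the indicator and the label selected by $s$ in group $g$. Put
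$$t=\sum_iu_{i,s_i},\qquad B_s=\{u:e_g(u)=1\text{ for some }g\},\qquad\omega=N^{-dm/2},$$
$$\varphi_1=\omega^{-1}I\big[t\in\mathbb Z+[\omega,2\omega]\big],\qquad\varphi_0=\omega^{-1}I\big[t\in\mathbb Z+[-2\omega,-\omega]\big].$$
Let $f_{s,z}$ equal $\varphi_z$ outside $B_s$, and $(\varphi_0+\varphi_1)/2$ on $B_s$. The sum $f_{s,0}+f_{s,1}$ integrates to $2$, and the map $u\mapsto-u$ exchanges the two functions almost everywhere. Each is therefore a density.

Under $\tilde P_s$, draw $z\sim\mathrm{Bernoulli}(\eta)$, draw $u$ from $f_{s,z}$, and use (6). On $B_s$ we have $\tilde P_s(z=1\mid u)=\eta$.

Integrating out a selected entry of another group turns $(\varphi_0+\varphi_1)/2$ into $1$ and leaves $e_g$ unchanged. A union bound and Hoeffding's inequality thus give
$$\tilde P_s(B_s)\le2d\,e^{-2m/d^2}\le\nu/2.$$

Outside $B_s$ we have $|t|\le m$. So, almost surely, $t=j+r$ with $j$ an integer, $|j|\le m$ and $(2z-1)r\in[\omega,2\omega]$. Consider
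$$\psi(t)=\prod_{i=-2m}^{2m}(2t-i).$$
The factor with $i=2j$ equals $2r$. An even number, $2m-2j$, of the other factors are negative. For large $N$, all the other factors have absolute value at least $1/2$, and all but two have absolute value at least $1$. Hence, outside $B_s$,
$$(2z-1)\,\psi(t)\ge\omega/2. \tag{7}$$
As a linear function of the features, $\psi(t)$ has coefficient $\ell_1$-norm at most $C_0=(2dm+2m)^{4m+1}$. In particular, $|\psi(t)|\le C_0$ everywhere.

*The chains.* Order the labels as $y_1,\dots,y_d,y_0$, followed by the rest. Put $\Lambda=\sqrt K$ and $S_g=\sum_{1\le i<g}(2y_i-e_i)$. Let $P_s$ have the same feature distribution as $\tilde P_s$, and the following logits:
$$
\begin{aligned}
y_g&:\quad \log\tfrac\eta{1-\eta}+2\Lambda S_g-2d\Lambda(1-e_g),\\
y_0&:\quad (2\Lambda/\omega)\big(\psi(t)+2C_0S_{d+1}\big),\\
\text{other }y_{g,v}&:\quad \Lambda(2y_0+2e_{g,v}-3).
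\end{aligned}
$$
The in-degree is $d$. The coefficient norms are $O(K^{(d+1)/2})$, which is at most $K^d$ for large $K$.

Under (6), $S_g=(2z-1)\sum_{i<g}e_i$. On $B_s$, the first label $y_g$ with $e_g=1$ has success probability exactly $\eta$, and it plays the role of $z$. Outside $B_s$, the features determine $z$ by (7). In both cases every other logit has absolute value at least $\Lambda$ and the sign required by (6), as long as the earlier labels satisfy (6). So, for almost every $x$,
$$\mathrm{TV}\big(P_s(\cdot\mid x),\tilde P_s(\cdot\mid x)\big)\le Ke^{-\Lambda}. \tag{8}$$
This proves assertion 1.

*Correlations.* Under $P_0$, let $u$ be uniform, let $z\sim\mathrm{Bernoulli}(\eta)$ be independent of $u$, and use (6). In $L^2(P_0)$ put $G_s=f_{s,z}(u)-1$. Then $\|G_s\|^2\le1/\omega$.

Fix a row $i$. Let $\bar G_s$ be $G_s$ with the entry $u_{i,s_i}$ integrated out, and view this entry as a point of the circle $\mathbb R/\mathbb Z$. Given the other entries, $\varphi_0$ and $\varphi_1$ vanish outside one arc of length $4\omega$. The indicator of $B_s$ can jump only at $1/2$ and at two points determined by the other entries of the same group.

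If the arc avoids these three points, then $\bar G_s=0$. In all cases $|\bar G_s|\le1$, because $0\le f_{s,z}\le\varphi_0+\varphi_1$. Since $d\ge2$, the centre of the arc is uniform given the other entries of the group. Hence $\|\bar G_s\|^2\le12\omega$.

For $s\ne s'$, choose $i$ with $s_i\ne s'_i$. Neither of $G_s,G_{s'}$ depends on the entry selected by the other in row $i$. So
$$|\langle G_s,G_{s'}\rangle|=|\langle\bar G_s,\bar G_{s'}\rangle|\le12\omega .$$
The Gram matrix of the $G_s$ therefore has operator norm at most $1/\omega+12\omega N^{dm}=13N^{dm/2}$. It follows that $\sum_s\langle\phi,G_s\rangle^2\le13N^{dm/2}$ for every query $\phi$.

Put $\tau=K^{-d/7}$. The fraction of $s$ with $|\langle\phi,G_s\rangle|>\tau/2$ is at most
$$52N^{-dm/2}\tau^{-2}=O(K^{2d/7-d/2}).$$
For every other $s$, (8) gives $|\mathbb E_{P_s}\phi-\mathbb E_{P_0}\phi|\le\tau$.

Fix the random bits of the algorithm, and answer its queries with their $P_0$-expectations. Treat the loss $I[\hat y(x)\ne y]$ of its output as one more query. For all but an $O(K^{3d/7-d/2})=o(1)$ fraction of $s$, every answer is admissible and the subset risk under $P_s$ is within $\tau$ of that under $P_0$. The latter risk is at least $\eta$, since $y_0$ is independent of $x$ under $P_0$. Averaging over the random bits yields a single $s$ for which assertion 2 holds. ∎

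### 7.5 Auxiliary facts

The first lemma is a standard likelihood bound, included for completeness.

**Lemma 1.** *Let $(v_i,z_i)$, $i\le n$, be independent copies of $(v,z)\in[-B,B]^q\times\{0,1\}$, where $B\ge1$. Suppose that $P(z=1\mid v)=\sigma(\theta_0'v)$ with $\theta_0\in\Theta\subseteq[-B,B]^q$. With probability at least $1-\beta$, every $\theta\in\Theta$ whose log-likelihood is at least that of $\theta_0$ minus $1$ satisfies*
$$
D(\theta):=\mathbb E\big[\sigma(\theta'v)-\sigma(\theta_0'v)\big]^2\le\frac2n\Big(q\log(1+2nqB^2)+\log\frac1\beta+2\Big).
$$

*Proof.* Cover $[-B,B]^q$ by at most $(1+2nqB^2)^q$ cubes of side $1/(nqB)$. Choose a point of $\Theta$ in each cube that meets $\Theta$. Moving $\theta$ to the chosen point changes each logit by at most $1/n$. It therefore changes the log-likelihood by at most $1$, and $D$ by at most $2/n$.

For $a,b\in[0,1]$ we have $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-(a-b)^2/2$. So, for fixed $\theta$, the square root of the likelihood ratio against $\theta_0$ has mean at most $e^{-nD(\theta)/2}$. By Markov's inequality, the ratio is at least $e^{-2}$ with probability at most $e^{1-nD(\theta)/2}$. A union bound over the chosen points completes the proof. ∎

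**Lemma 2.** *Put*
$$e_0=\frac{\epsilon}{2^{d+5}K^{d+1}e^{23\lambda d}},\qquad\zeta=\frac{\epsilon e_0^2}2 .$$
*Let $f,g$ be polynomials of degree at most $d+1$ on $\{0,1\}^K$. Assume that:*

1. *$Q=e^{-g}$ is a probability distribution with a mode $y^\circ$, and $Q(y^\circ)\ge\epsilon/2$;*
2. *every $\Delta_jf$ and every $\Delta_jg$ has oscillation at most $4\lambda$;*
3. *$\sum_yQ(y)\sum_j[\sigma(\Delta_jf(y))-\sigma(\Delta_jg(y))]^2\le\zeta$.*

*Define $\rho_0$ from $f$ as in Algorithm 1. Then $y^\circ$ extends $\rho_0$, and every $\mu$ extending $\rho_0$ satisfies*
$$\big|\mu[f-g]-(f-g)(y^\circ)\big|\le\epsilon/8.$$

*Proof.* Assumptions 1 and 3 give, for every $j$,
$$|\sigma(\Delta_jf(y^\circ))-\sigma(\Delta_jg(y^\circ))|\le e_0. \tag{9}$$
If $\rho_0$ sets label $j$ to $1$, then $\Delta_jf(y^\circ)>1$. Since $\sigma(1)-e_0>1/2$, we get $\Delta_jg(y^\circ)>0$. As $y^\circ$ is a mode, $y^\circ_j=1$. The case of the value $0$ is symmetric. So $y^\circ$ extends $\rho_0$.

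Call a label *free* if $\rho_0$ does not assign it. For free $j$ we have $|\Delta_jf|\le8\lambda+1\le9\lambda$ everywhere. Moreover, $\sigma(-9\lambda)\ge e^{-9\lambda}/2$ and $e_0\le e^{-9\lambda}/4$. Thus (9) gives
$$|\Delta_jg(y^\circ)|\le9\lambda+\log4\le11\lambda,$$
and hence $|\Delta_jg|\le15\lambda$ everywhere.

Let $y^U$ be $y^\circ$ with the labels in $U$ flipped. If $U$ consists of at most $d$ free labels, then $Q(y^U)\ge(\epsilon/2)e^{-15\lambda d}$. The derivative of $\sigma$ is at least $e^{-15\lambda}/4$ on $[-15\lambda,15\lambda]$. Put $h=f-g$. For free $j$, assumption 3 now gives
$$|\Delta_jh(y^U)|\le4e^{15\lambda}e^{15\lambda d/2}e_0\le4e^{23\lambda d}e_0. \tag{10}$$

Expand $h$ around $y^\circ$:
$$
h(y)=\sum_{|S|\le d+1}h_S\prod_{j\in S}I[y_j\ne y_j^\circ],\qquad h_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}h(y^U).
$$
The constant term is $h(y^\circ)$. The value of $\mu$ on each product lies in $[0,1]$, and it is $0$ if $S$ contains an assigned label.

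If $S$ is nonempty and all its labels are free, choose $j\in S$ and pair each $U\subseteq S\setminus\{j\}$ with $U\cup\{j\}$. By (10), $|h_S|\le2^{d+2}e^{23\lambda d}e_0$. There are at most $K^{d+1}$ such sets. Their total contribution is at most $\epsilon/8$. ∎
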